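\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}\newcommand{\cX}{\mathcal X}

\begin{document}
\title[Shape derivatives of all orders in nonlinear acoustics]
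{Shape derivatives of all orders in nonlinear acoustics: Lipschitz domains and the inviscid limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The design of focused ultrasound devices leads to shape optimization problems for the Westervelt and Kuznetsov equations with Neumann excitation $g$ and a small sound diffusivity $b$. Meliani and Nikoli\'c established the first Eulerian shape derivative for fixed $b>0$, small data, and $C^{2,1}$ domains and deformations. We prove that, for $b>0$, the state and the objectives are real-analytic with respect to Lipschitz deformations of a Lipschitz domain, near any non-degenerate solution. For data that are smooth in time, we then bound the shape derivatives of all orders uniformly down to $b=0$ and show that they converge at the rate $O(b)$ to those of the inviscid problem. The uniform results hold on Lipschitz domains for the Westervelt equation, and on $C^{1,\alpha}$ domains for the Kuznetsov equation under the one-sided condition $g\lesssim\sqrt b$. An example shows that the underlying stability estimate fails without a condition of this type. Finally, we justify the volume and boundary expressions of the shape derivative, including on Lipschitz domains and for $b=0$.
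\end{abstract}
\maketitle

\section{Introduction}
An intense sound wave steepens as it travels, and only dissipation counteracts this effect. In high-intensity focused ultrasound the dissipation is weak, and the field at the focus is determined by the shape of a device that usually has edges and corners. A sensitivity analysis for the design of such devices should therefore depend neither on strong damping nor on a smooth boundary.

With this in mind, we study shape optimization problems constrained by
\begin{equation}\label{eq:model}
\begin{aligned}
(1-2k\dot\psi)\ddot\psi-c^2\Delta\psi-b\Delta\dot\psi-2\sigma\nabla\psi\cdot\nabla\dot\psi&=f&&\text{in }\Omega\times(0,T),\\
\partial_n\psi&=g&&\text{on }\Gamma\times(0,T),\\
\psi(0)=\dot\psi(0)&=0&&\text{in }\Omega.
\end{aligned}
\end{equation}
Here $\Omega\subset\R^l$, $l\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, $\psi$ is the acoustic velocity potential, $c>0$, $k,\sigma\in\R$, and $b\ge0$ is the sound diffusivity. The Westervelt and Kuznetsov equations correspond to $\sigma=0$ and $\sigma=1$. Given a focal region $D_S\Subset\Omega$, a cylinder $D=D_S\times(t_0,t_1)$ with $0\le t_0<t_1\le T$, and square integrable targets, we consider the objectives
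\begin{equation}\label{eq:obj}
J_D=\frac12\int_D(\psi-\psi_D)^2,\qquad
J_T=\frac12\int_{D_S}(\psi(T)-\psi_{D_S})^2,\qquad
J_{\rm p}=\frac12\int_D(\dot\psi-f_D)^2 .
\end{equation}

The closest earlier work is that of Meliani and Nikoli\'c \cite{MN}. For fixed $b>0$, $f=0$, small $g$, and domains and vector fields of class $C^{2,1}$, they prove H\"older continuity of the state with respect to the deformation. From it they deduce the existence of the Eulerian derivatives of \eqref{eq:obj} and a boundary expression for them. First-order results for damped Westervelt models are found in \cite{KP,NK,MNWW}. More recently, Kaltenbacher and Tuffaha \cite{KT} obtained minimizers for a damped Westervelt--plate system, and first-order optimality conditions for $C^{1,1}$ boundaries. Shape differentiability without damping has been studied for linear waves; see, e.g., \cite{CZ}. On a fixed smooth domain with homogeneous Dirichlet data, the limit $b\to0$ of the state is analyzed by Kaltenbacher and Nikoli\'c \cite{KN}. We are not aware of a shape differentiability result for \eqref{eq:model} that covers $b=0$ or is uniform in $b$.

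Our main result, Theorem~\ref{th:main}, improves the main theorem of \cite{MN} in three ways.
\begin{itemize}
\item For $b>0$, one directional derivative is replaced by real analyticity. The domain and the deformation need only be Lipschitz and the excitation may be rougher. Smallness is replaced by the existence of a non-degenerate solution on the reference domain.
\item For data that are smooth in time, the objectives are $C^\infty$ jointly in the shape and in $b$, up to and including $b=0$. In particular, shape derivatives of every order converge at the rate $O(b)$ in the inviscid limit. If $\sigma\ne0$, we require here $C^{1,\alpha}$ shapes and $\sigma g\lesssim\sqrt b$.
\item The boundary expression of the derivative is justified in both regimes, without any $H^2$ regularity of the state or the adjoint.
\end{itemize}

The second point is the most delicate. For $b=0$, a deformation changes the principal part of a quasilinear hyperbolic equation, so that derivatives are lost and the usual implicit function theorem does not apply. Moreover, the gradient nonlinearity supplies energy through the part of the boundary where $\sigma g>0$. Proposition~\ref{pr:counter} shows that this effect can destroy uniform stability even in a disc.

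Several of our tools are borrowed. The method of mappings, combined with the implicit function theorem, goes back to Murat and Simon \cite{MS}. The treatment of quadratic gradient terms through $W^{1,q}$ estimates with $q>3$ follows the parabolic theory in \cite{HR}, and we gain time regularity by Angenent's parameter trick \cite{An}. Differentiating a hyperbolic equation only in time, and recovering spatial regularity elliptically, is the approach of Dafermos and Hrusa \cite{DH}. The passage from a tensor form of the derivative to a boundary form is in the spirit of \cite{LS,La}. The adjoint problem is the one found in \cite{MN}.

Section~\ref{sec:state} treats the state problem, first for $b>0$ and then uniformly in $b$. Section~\ref{sec:smooth} establishes the smoothness of the state up to $b=0$. We analyze the adjoint problem in Section~\ref{sec:adj} and prove the main theorem in Section~\ref{sec:der}. The elliptic results that we quote, labeled (E1)--(E3), are stated in Appendix~\ref{app}.

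\subsection*{Notation}
We write $V=H^1(\Omega)$, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $u^{(i)}=\partial_t^iu$. For a Banach space $\cB$ and $0\le s\le\infty$, the space $C_0^s(\cB)$ consists of the functions in $C^s((-\infty,T];\cB)$ that vanish for $t\le0$. It is a H\"older space if $s$ is not an integer. We set
\[
\|u\|_{j,\cB}=\max_{0\le i\le j}\ \sup_t\|u^{(i)}(t)\|_{\cB},\qquad \langle\tr^*g,\phi\rangle=\int_\Gamma g\phi,\qquad \Lambda_b=c^2+b\partial_t .
\]
The inverse of $\Lambda_b$ is convolution with $b^{-1}e^{-c^2t/b}\mathbf 1_{t>0}$, or multiplication by $c^{-2}$ if $b=0$. Hence
\begin{equation}\label{eq:Lambda}
\|\Lambda_b^{-1}u\|_{j,\cB}\le c^{-2}\|u\|_{j,\cB}\qquad\text{for all }b\ge0 .
\end{equation}
All constants may depend on $\Omega,T,c,k,\sigma$ and on the exponents fixed below.

\section{Analysis of the state problem}\label{sec:state}
For small $h\in W^{1,\infty}(\R^l;\R^l)$, we pose \eqref{eq:model} on $\Omega_h=(\mathrm{id}+h)(\Omega)$, with $f$ and $g$ transported by $\mathrm{id}+h$, and pull the problem back to $\Omega$. Excitations prescribed in the ambient space are discussed in Remark~\ref{rem:MN}. Let
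\[
m_h=\det(I+Dh),\qquad M_h=m_h(I+Dh)^{-1}(I+Dh)^{-T},\qquad \langle A_hu,\phi\rangle=\int_\Omega M_h\nabla u\cdot\nabla\phi .
\]
The surface Jacobian is $w_h=\det\big((\tau_i+\partial_{\tau_i}h)\cdot(\tau_j+\partial_{\tau_j}h)\big)^{1/2}$, where $(\tau_i)$ is an orthonormal tangent frame. These coefficients are holomorphic functions of $h$, with values in $L^\infty$, on a complex ball about $0$. If $\Omega$ and $h$ are of class $C^{1,\alpha}$, the same holds with values in $C^\alpha$. Their derivatives at $0$ in the direction $h$ are
\begin{equation}\label{eq:coef}
m'=\div h,\qquad M'=(\div h)I-Dh-Dh^T,\qquad w'=\div_\Gamma h .
\end{equation}
With $\mu=(b,h,g,f)$, the weak form of the transported problem reads
\begin{equation}\label{eq:state}
E(\mu,\psi):=\partial_tP_h(\psi)+\Lambda_bA_h\psi-F_\mu=0,
\end{equation}
where
\[
P_h(\psi)=m_h(\dot\psi-k\dot\psi^2)-\sigma M_h\nabla\psi\cdot\nabla\psi,\qquad F_\mu=m_hf+\tr^*(w_h\Lambda_bg).
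\]
Applying $\Lambda_b^{-1}$ gives the elliptic form
\begin{equation}\label{eq:ell}
A_h\psi=\tr^*(w_hg)+\Lambda_b^{-1}\big(m_hf-\partial_tP_h(\psi)\big).
\end{equation}
We call $\psi$ \emph{non-degenerate} if $\inf(1-2k\dot\psi)>0$. The linearization $L=\partial_\psi E$ is
\begin{equation}\label{eq:L}
Lu=\partial_t(a\dot u-B\cdot\nabla u)+\Lambda_bA_hu,\qquad a=m_h(1-2k\dot\psi),\quad B=2\sigma M_h\nabla\psi .
\end{equation}

\subsection{Positive sound diffusivity}
Fix $\theta\in(\frac16,1)$ and $\rho\in(2,\infty)$. Choose $q\in(3,4)$ so close to $3$ that (E1) holds up to $q$, that $q\le3\rho/2$, and that $\nu:=\frac12-\frac1q<\theta$. Put
\[
r=q/2,\qquad \beta=\theta-\nu,\qquad W=W^{1,q}(\Omega),\qquad W_-=(W^{1,q'}(\Omega))^* .
\]
Then $2<r'<3$ and $\nu=1/(2r')$. By the Sobolev and trace theorems, $W\hookrightarrow C(\overline\Omega)$, the embedding $L^r(\Omega)\hookrightarrow W_-$ is compact, and $\tr^*:L^\rho(\Gamma)\to W_-$ is bounded. We work in the spaces
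\[
\cX=C_0^{2+\beta}(L^r(\Omega))\cap C_0^{1+\beta}(W),\qquad \cG=C_0^{1+\theta}(L^\rho(\Gamma)),\qquad \cF=C_0^\beta(L^r(\Omega)).
\]
The deformation $h$ ranges over a small open ball $\cU$ about $0$ in $W^{1,\infty}$. On the complex ball of twice the radius, $m_h$, $M_h$, $w_h$ are then close to $1$, $I$, $1$, and a Neumann series shows that $A_h+1:W\to W_-$ has a uniformly bounded inverse. In this subsection, constants may depend on $b$.

\begin{remark}\label{rem:data}
The excitations in \cite{MN} satisfy $\dot g\in H^1(0,T;H^{-1/2}(\Gamma))\cap L^\infty(0,T;H^{1/2}(\Gamma))$, with $g(0)=\dot g(0)=0$ for a medium initially at rest. Interpolation gives $\dot g\in C_0^{1/5}(H^{1/10}(\Gamma))$. This class therefore embeds continuously in $\cG$ with $\theta=1/5$ and $\rho=20/9$.
\end{remark}

\begin{lemma}\label{le:heat}
Let $b>0$, $h\in\cU$, $F_0\in\cF$, and $F_1\in C_0^\theta(L^\rho(\Gamma))$. The equation
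\[
m_h\dot y+bA_hy=F_0+\tr^*F_1
\]
has a unique solution $y\in C_0^{1+\beta}(L^r(\Omega))\cap C_0^\beta(W)$. The solution operator is bounded and depends analytically on $(b,h)$.
\end{lemma}

\begin{proof}
Uniqueness follows by testing with $y$. For the rest we allow complex $(b,h)$ near a given real pair.

\smallskip\noindent\textbf{Resolvent estimates.}
Let $s=r'$ and $\Sigma=\{\lambda:|\lambda|\ge1,\ |\arg\lambda|\le3\pi/4\}$. For $u\in W$ we have, pointwise,
\[
\nabla u\cdot\nabla(|u|^{s-2}\bar u)=|u|^{s-2}|\nabla u|^2\big(\tfrac s2+\zeta\big),\qquad|\zeta|\le\tfrac{s-2}2 .
\]
The argument of this quantity is at most $\arcsin\frac13<\frac\pi8$ in modulus. The bound $\pi/8$ persists when $bM_h$ is inserted, and we may assume $|\arg m_h|\le\pi/16$. Test $(\lambda m_h+bA_h)u=F\in L^s(\Omega)$, $\lambda\in\Sigma$, with $|u|^{s-2}\bar u$. The two terms on the left enclose an angle of at most $15\pi/16$, so
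\[
|\lambda|\|u\|_{L^s}^s+\int_\Omega|u|^{s-2}|\nabla u|^2\lesssim\|F\|_{L^s}\|u\|_{L^s}^{s-1}.
\]
Thus $\lambda m_h+bA_h:W\to W_-$ is injective. Being a compact perturbation of an isomorphism, it has an inverse $\cR(\lambda)$. The last estimate and the $W^{1,1}$ trace inequality for $|u|^s$ give
\[
\|u\|_{L^s(\Omega)}\lesssim|\lambda|^{-1}\|F\|_{L^s},\qquad \|u\|_{L^s(\Gamma)}\lesssim|\lambda|^{-1+1/(2s)}\|F\|_{L^s}.
\]
Since $M_h$ is symmetric, so is $\cR(\lambda)$ for the bilinear pairing. By duality,
\begin{equation}\label{eq:res}
\|\cR(\lambda)\|_{L^r(\Omega)\to L^r(\Omega)}\lesssim|\lambda|^{-1},\qquad
\|\cR(\lambda)\tr^*\|_{L^\rho(\Gamma)\to L^r(\Omega)}\lesssim|\lambda|^{\nu-1}.
\end{equation}
The same proof applies if $m_h$ is replaced by any real function that lies between two positive constants.

\smallskip\noindent\textbf{H\"older regularity in time.}
Let $\mathsf k_0,\mathsf k_1$ be the inverse Laplace transforms of the two operators in \eqref{eq:res}, and let $\nu_0=0$, $\nu_1=\nu$. Integration along the boundary of $\Sigma\cap\{|\lambda|\ge1/t\}$ gives $\|\mathsf k_\ell^{(i)}(t)\|\lesssim t^{-\nu_\ell-i}$ for bounded $t>0$. Use a smooth dyadic partition of unity to split $\mathsf k_\ell$ into pieces $\mathsf k_{\ell j}$ supported where $t\sim2^{-j}$. Their derivatives have mean zero, and $F_\ell$ is H\"older continuous with exponent $\beta+\nu_\ell$. Hence
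\[
\sup_t\|\partial_t^i(\mathsf k_{\ell j}*F_\ell)(t)\|_{L^r}\lesssim2^{j(i-1-\beta)}\|F_\ell\|_{C^{\beta+\nu_\ell}},\qquad i=1,2 .
\]
As $\sum_j\min\{2^{-j\beta},\tau2^{j(1-\beta)}\}\lesssim\tau^\beta$, the function $y=\mathsf k_0*F_0+\mathsf k_1*F_1$ lies in $C_0^{1+\beta}(L^r)$. The bound is locally uniform in $(b,h)$ and each value $y(t)$ is holomorphic in $(b,h)$. The operator $(F_0,F_1)\mapsto y$ is therefore holomorphic. Finally, extend the data as constants beyond $T$ and compare Laplace transforms. This gives
\[
y=(A_h+1)^{-1}\big(y+b^{-1}(F_0+\tr^*F_1-m_h\dot y)\big),
\]
which proves the equation and the assertions in $C_0^\beta(W)$.
\end{proof}

\begin{lemma}\label{le:lin}
Let $b>0$, $h\in\cU$, and let $\psi\in\cX$ be non-degenerate. For each $F\in\cF$ there is a unique $u\in\cX$ with $Lu=F$.
\end{lemma}

\begin{proof}
We use the following result \cite[Section~6.1]{Lu}. Let $\mathcal A(t)$ be sectorial operators in $\cB$ with common domain $\cB_1$, such that $\mathcal A\in C^\beta([0,T];\mathcal L(\cB_1,\cB))$. Then, for $H\in C_0^\beta(\cB)$, the equation $\dot z=\mathcal Az+H$ has a unique solution in $C_0^{1+\beta}(\cB)\cap C_0^\beta(\cB_1)$.

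The space $\cD=(A_h+1)^{-1}L^r(\Omega)$ embeds compactly in $W$. Take $\cB=\cD\times L^r(\Omega)$, $\cB_1=\cD\times\cD$, $H=(0,F/a)$, and
\[
\mathcal A(t)(u,v)=\big(v,\,-a^{-1}bA_hv\big)-\big(0,\,a^{-1}(c^2A_hu-\dot B\cdot\nabla u+\dot av-B\cdot\nabla v)\big).
\]
The first part is triangular, and it is sectorial by \eqref{eq:res} with $a(t)$ in place of $m_h$. We have $a^{-1}\in C^\beta(L^\infty)$, $\dot a\in C^\beta(L^r)$, and $B,\dot B\in C^\beta(L^q)$. Thus $\mathcal A$ is H\"older continuous, and its second part is bounded by
\[
C(\|u\|_\cD+\|v\|_W)\le\epsilon\|v\|_\cD+C_\epsilon\|(u,v)\|_\cB
\]
for every $\epsilon>0$, by Ehrling's lemma. So $\mathcal A(t)$ is sectorial, and existence follows. Conversely, any solution $u\in\cX$ satisfies $\Lambda_bA_hu\in\cF$. Hence $u\in C_0^{1+\beta}(\cD)$, and $(u,\dot u)$ lies in the uniqueness class.
\end{proof}

\begin{theorem}\label{th:analytic}
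Let $\Omega$ be Lipschitz. The set of $\mu\in(0,\infty)\times\cU\times\cG\times\cF$ for which \eqref{eq:state} has a non-degenerate solution $\psi\in\cX$ is open and contains all points $(b,h,0,0)$. On this set the non-degenerate solution is unique, and $\mu\mapsto\psi\in\cX$ is real-analytic.
\end{theorem}

\begin{proof}
Since $E$ is quadratic in $\psi$, the difference of two solutions lies in the kernel of the linearization at their mean. Lemma~\ref{le:lin} gives uniqueness.

In terms of $y=b^{-1}\Lambda_b\psi$, equation \eqref{eq:state} becomes $m_h\dot y+bA_hy=Q(\mu,\psi)+\tr^*(w_h\Lambda_bg)$, where
\[
Q(\mu,\psi)=m_h\big(c^2b^{-1}\dot\psi+2k\dot\psi\ddot\psi+f\big)+2\sigma M_h\nabla\psi\cdot\nabla\dot\psi
\]
is analytic with values in $\cF$. Let $\mathcal S_{b,h}$ be the operator of Lemma~\ref{le:heat} followed by $b\Lambda_b^{-1}$. Then \eqref{eq:state} is equivalent to the analytic equation
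\[
\psi-\mathcal S_{b,h}\big(Q(\mu,\psi),w_h\Lambda_bg\big)=0\qquad\text{in }\cX .
\]
Its derivative with respect to $\psi$ maps $u$ to a given $z\in\cX$ if and only if $L(u-z)=\partial_\psi Q[z]$. The right-hand side lies in $\cF$, so the derivative is bijective by Lemma~\ref{le:lin}. Non-degeneracy is an open condition in $\cX$, and the analytic implicit function theorem completes the proof.
\end{proof}

\subsection{Uniform well-posedness down to zero diffusivity}
We now turn to estimates that use no lower bound on $b$.

\begin{asu}\label{as}
One of the following holds.
\begin{itemize}
\item[(W)] $\sigma=0$ and $\Omega$ is Lipschitz. We then set $\cH=W^{1,\infty}(\R^l;\R^l)$, $X=W$, $Y=W_-$, and $Z=L^\rho(\Gamma)$.
\item[(K)] $\sigma\in\R$ and $\Omega$ is of class $C^{1,\alpha}$, $0<\alpha<\frac12$. We then set $\cH=C^{1,\alpha}(\R^l;\R^l)$, $X=C^{1,\alpha}(\overline\Omega)$, $Z=C^\alpha(\Gamma)$, and take $Y$ from \textup{(E2)}.
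\end{itemize}
\end{asu}

Under this assumption, $\cU$ denotes a small ball in $\cH$. We take it so small that, in addition, $M_h\ge\frac12I$ and $(A_h+1)^{-1}$ is uniformly bounded from $Y$ to $X$ and, in case (K), from $(W^{1,6/5}(\Omega))^*$ to $W^{1,6}(\Omega)$. Fix any $R>0$, on which constants may depend, and let
\begin{equation}\label{eq:P}
\cP=\big\{\mu\in[0,\infty)\times\cU\times C_0^\infty(Z)\times C_0^\infty(L^\infty(\Omega)):\ \sigma g\le R\sqrt b\,\big\}.
\end{equation}
The inequality is void for the Westervelt equation. We abbreviate
\[
\|u\|_j=\|u\|_{j,X},\qquad|\mu|_j=|b|+\|h\|_\cH+\|g\|_{j,Z}+\|f\|_{j,L^\infty}.
\]
A \emph{regular solution} is a non-degenerate solution of \eqref{eq:state} in $C_0^\infty(X)$.

\begin{lemma}\label{le:cont}
Let $\mu\in\cP$ with $b>0$. Either there is a regular solution on $(-\infty,T]$, or there are $T'\in(0,T]$ and a solution that is regular on $(-\infty,t]$ for all $t<T'$ but has no regular extension to $(-\infty,T']$.
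\end{lemma}

\begin{proof}
For $\tau\ge0$, let $\mu_\tau$ be obtained by delaying $g$ and $f$ by $\tau$. This is a smooth curve in the parameter space of Theorem~\ref{th:analytic}. If $\psi\in\cX$ is a non-degenerate solution for $\mu$, then $\psi(\cdot-\tau)$ is the solution for $\mu_\tau$, and so it depends smoothly on $\tau$. Evaluation at $t=T$ shows that $\psi\in C_0^\infty(W)$.

In case (K), suppose $\psi\in C_0^\infty(W^{1,s})$ with $s\ge q$. Then $\partial_tP_h(\psi)\in C_0^\infty(L^{s/2})$. By \eqref{eq:ell} and (E2), $\psi\in C_0^\infty(W^{1,s_+})$ for each finite $s_+$ with $1/s_+\ge2/s-1/3$. Since $q>3$, finitely many steps lead to $s=12$, and one more gives $\psi\in C_0^\infty(X)$. Thus $\psi$ is regular in both cases.

By Theorem~\ref{th:analytic}, the set of $\tau$ for which $\mu_\tau$ has a non-degenerate solution is open in $[0,\infty)$. It contains $T$, and with each point it contains all larger ones. By uniqueness, the solution for $\mu_\tau$ vanishes for $t\le\tau$, so it is the translate of a solution for $\mu$ on $(-\infty,T-\tau]$. The set is either $[0,\infty)$ or of the form $(T-T',\infty)$, which is the claimed alternative.
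\end{proof}

The next estimate will be applied to the nonlinear equation, to differences of solutions, and to the linearization. It holds with the same constant on every interval $(-\infty,T']$ with $T'\le T$, as does Proposition~\ref{pr:apriori} below.

\begin{lemma}\label{le:energy}
Let $j\ge0$, $b\ge0$, $h\in\cU$. Let $a,B$ be smooth in time with values in $L^\infty(\Omega)$, with $K^{-1}\le a\le K$, $|\dot a|+|B|\le K$, and
\begin{equation}\label{eq:diss}
\int_\Omega(B\cdot\nabla v)v\le\frac b2\|\nabla v\|^2+K\|v\|^2\qquad\text{for all }v\in V\text{ and all }t.
\end{equation}
Suppose that $u\in C_0^\infty(X)$, $P\in C_0^\infty(L^\infty(\Omega))$, and $F\in C_0^\infty(Y)$ satisfy $\dot P+\Lambda_bA_hu=F$ and, pointwise for $0\le i\le j+2$,
\begin{equation}\label{eq:struct}
\big|P^{(i+1)}-au^{(i+2)}+B\cdot\nabla u^{(i+1)}\big|\le K\sum_{\ell=0}^i\big(|u^{(\ell+1)}|+|\nabla u^{(\ell)}|\big).
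\end{equation}
Then, with $C=C(j,K)$,
\begin{align}
\|u\|_{j+3,L^2}+\|u\|_{j+2,V}&\le C\|F\|_{j+3,V^*},\label{eq:en1}\\
\|u\|_j&\le C\|F\|_{j+3,Y}.\label{eq:en2}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Energy estimate.} For $i\le j+2$, differentiate the equation $i$ times and test with $u^{(i+1)}$. The damping contributes at least $\frac b2\|\nabla u^{(i+1)}\|^2$, which absorbs the first term on the right of \eqref{eq:diss}. By \eqref{eq:struct}, the energy
\[
\mathcal E=\sum_{i=0}^{j+2}\int_\Omega\Big(a|u^{(i+1)}|^2+c^2M_h\nabla u^{(i)}\cdot\nabla u^{(i)}+|u^{(i)}|^2\Big)
\]
therefore satisfies $\dot{\mathcal E}\le C\mathcal E+2\sum_i\langle F^{(i)},u^{(i+1)}\rangle$. We integrate in time and use
\[
\int_0^t\langle F^{(i)},u^{(i+1)}\rangle=\langle F^{(i)}(t),u^{(i)}(t)\rangle-\int_0^t\langle F^{(i+1)},u^{(i)}\rangle .
\]
The inequalities of Young and Gronwall give \eqref{eq:en1}.

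\smallskip\noindent\textbf{Elliptic estimates.} We have $Y\hookrightarrow V^*$ and
\begin{equation}\label{eq:ell2}
(A_h+1)u^{(i)}=u^{(i)}+\Lambda_b^{-1}\big(F^{(i)}-P^{(i+1)}\big).
\end{equation}
For $i\le j+1$, estimates \eqref{eq:struct} and \eqref{eq:en1} bound $P^{(i+1)}$ in $L^2(\Omega)$. By \eqref{eq:Lambda} and \eqref{eq:ell2}, $u^{(i)}$ is then bounded in $W$, which settles case (W). In case (K) the same argument bounds these functions in $W^{1,6}(\Omega)$. Since $V\hookrightarrow L^6(\Omega)$, inequality \eqref{eq:struct} now bounds $P^{(i+1)}$ in $L^6(\Omega)\hookrightarrow Y$ for $i\le j$. A second use of \eqref{eq:ell2} gives \eqref{eq:en2}.
\end{proof}

\begin{proposition}\label{pr:apriori}
Let $\psi,\tilde\psi$ be regular solutions for $\mu,\tilde\mu\in\cP$, both satisfying
\begin{equation}\label{eq:control}
\|\psi\|_5\le K,\qquad 1-2k\dot\psi\ge K^{-1}.
\end{equation}
Then the following hold for every $j\ge5$.
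\begin{itemize}
\item[(a)] $\|\psi\|_j\le C$, where $C$ depends only on $j$, $K$, and an upper bound for $|\mu|_{j+4}$.
\item[(b)] $\|\psi-\tilde\psi\|_j\le C|\mu-\tilde\mu|_{j+4}$.
\item[(c)] $L:C_0^\infty(X)\to C_0^\infty(Y)$ is bijective, and $\|u\|_j\le C\|Lu\|_{j+3,Y}$.
\end{itemize}
In \textup{(b)} and \textup{(c)}, $C$ depends only on $j$, $K$, and an upper bound for $|\mu|_{j+9}$ and $|\tilde\mu|_{j+9}$.
\end{proposition}

\begin{proof}
We first verify \eqref{eq:diss} for $B=2\sigma M_h\nabla\psi$. In case (W), $B=0$. In case (K), $\partial_tP_h(\psi)$ is bounded by \eqref{eq:control}. For $v\in C^1(\overline\Omega)$, we test \eqref{eq:ell} with $\sigma v^2$ and use \eqref{eq:Lambda}, \eqref{eq:P}, and the multiplicative trace inequality:
\begin{align*}
\int_\Omega(B\cdot\nabla v)v&=\int_\Gamma w_h\,\sigma g\,v^2+\sigma\int_\Omega v^2\,\Lambda_b^{-1}\big(m_hf-\partial_tP_h(\psi)\big)\\
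&\le C\sqrt b\,\|v\|\big(\|v\|+\|\nabla v\|\big)+C\|v\|^2\le\frac b2\|\nabla v\|^2+C\|v\|^2 .
\end{align*}
By density, this holds for all $v\in V$.

(a) We argue by induction on $j$, the case $j=5$ being assumed. Let $j\ge6$ and $P=P_h(\psi)$. By Leibniz's rule, the expression on the left of \eqref{eq:struct} is a linear combination of
\[
km_h\psi^{(\ell+1)}\psi^{(i+2-\ell)}\quad\text{and}\quad\sigma M_h\nabla\psi^{(\ell)}\cdot\nabla\psi^{(i+1-\ell)},\qquad1\le\ell\le i .
\]
For $i\le j+2$, one factor in each product carries at most $\lfloor(j+5)/2\rfloor\le j-1$ time derivatives. That factor is bounded in $L^\infty$ by $C\|\psi\|_{j-1}$; recall that the gradient products are absent in case (W). So \eqref{eq:struct} holds, and we apply \eqref{eq:en2} with $F=F_\mu$.

(b) By symmetry we may assume $b\ge\tilde b$. Let $z=\psi-\tilde\psi$. Then
\[
P_h(\psi)-P_{\tilde h}(\tilde\psi)=\hat a\dot z-\hat B\cdot\nabla z+P_1,
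\]
where
\begin{gather*}
\hat a=m_h(1-k\dot\psi-k\dot{\tilde\psi}),\qquad\hat B=\sigma(M_h\nabla\psi+M_{\tilde h}\nabla\tilde\psi),\\
P_1=(m_h-m_{\tilde h})(\dot{\tilde\psi}-k\dot{\tilde\psi}^2)-\sigma(M_h-M_{\tilde h})\nabla\psi\cdot\nabla\tilde\psi .
\end{gather*}
This splitting keeps each gradient with its own matrix. As a result, $\hat B$ is the mean of the fields $B$ of the two solutions, and it satisfies \eqref{eq:diss}. Subtracting the equations gives
\[
\partial_t(\hat a\dot z-\hat B\cdot\nabla z)+\Lambda_bA_hz=F_\mu-F_{\tilde\mu}-\dot P_1-(\Lambda_bA_h-\Lambda_{\tilde b}A_{\tilde h})\tilde\psi .
\]
Part (a) bounds $\|\psi\|_{j+5}$ and $\|\tilde\psi\|_{j+5}$. Hence \eqref{eq:struct} holds for $P=\hat a\dot z-\hat B\cdot\nabla z$, and the right-hand side is at most $C|\mu-\tilde\mu|_{j+4}$ in $\|\cdot\|_{j+3,Y}$. Estimate \eqref{eq:en2} proves the claim.

(c) The estimate is \eqref{eq:en2} with $P=a\dot u-B\cdot\nabla u$. To solve $Lu=F$, we use Galerkin approximations in $V$. They are smooth in time and vanish for $t\le0$. They satisfy \eqref{eq:en1} for every $j$, because its proof uses only time derivatives of $u$ as test functions. A weak limit is a solution $u\in C_0^\infty(V)$. Identity \eqref{eq:ell2} gives $u\in C_0^\infty(W)$ in case (W). In case (K) it gives $u\in C_0^\infty(W^{1,6})$, hence $P\in C_0^\infty(L^6)$, and then $u\in C_0^\infty(X)$.
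\end{proof}

\begin{theorem}\label{th:uniform}
Let Assumption~\ref{as} hold, and let $\mu_*\in\cP$ have a regular solution $\psi_*$. Let $K_*\ge1$ bound $|\mu_*|_{14}$, $\|\psi_*\|_5$, and $(1-2k\dot\psi_*)^{-1}$. There is $\delta=\delta(K_*)>0$ such that every element of
\[
\cP_*=\{\mu\in\cP:\ |\mu-\mu_*|_{14}<\delta\}
\]
has a unique regular solution $\psi(\mu)$. This solution satisfies \eqref{eq:control} with $K=2K_*$.
\end{theorem}

\begin{proof}
Uniqueness follows from Proposition~\ref{pr:apriori}(b). Choose $\eta>0$ so that $\|\psi-\psi_*\|_5\le\eta$ implies \eqref{eq:control} with $K=2K_*$. By Proposition~\ref{pr:apriori}(b), there is $\delta\le1$ such that, for a regular solution with $\mu\in\cP_*$ on any interval $(-\infty,t]$,
\[
\|\psi-\psi_*\|_5\le\eta\quad\Longrightarrow\quad\|\psi-\psi_*\|_5\le C\delta\le\eta/2 .
\]

Let $b>0$, and take the solution from Lemma~\ref{le:cont}. The norm above is continuous in $t$ and vanishes at $t=0$, so it never exceeds $\eta/2$. Proposition~\ref{pr:apriori}(a) then bounds all time derivatives of $\psi$ in $X$, and $1-2k\dot\psi\ge1/K$ throughout. This excludes the second alternative of Lemma~\ref{le:cont}.

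If $b=0$, then $(\epsilon,h,g,f)\in\cP_*$ for small $\epsilon>0$. By Proposition~\ref{pr:apriori}(b), the corresponding solutions converge in every norm $\|\cdot\|_j$ as $\epsilon\to0$. Their limit is the required solution.
\end{proof}

\begin{remark}\label{rem:small}
No smallness of $\psi_*$ is needed. The choice $\mu_*=(b,0,0,0)$, $\psi_*=0$ shows that small data in $\cP$ always have regular solutions, with a threshold independent of $b$ in any bounded interval $[0,\bar b]$. We have not tried to minimize the number of time derivatives.
\end{remark}

\section{Smoothness with respect to shape and diffusivity}\label{sec:smooth}
Each inversion of $L$ costs time derivatives, but it costs no spatial regularity. This allows us to differentiate the state arbitrarily often without further assumptions on the domain. Write $\xi=(b,h)$. For fixed $(g,f)$, the admissible $\xi$ form a convex, relatively open subset of $[b_0,\infty)\times\cH$, where $b_0=(\sup\sigma g)^2/R^2$. Derivatives at $b=b_0$ are one-sided.

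\begin{theorem}\label{th:smooth}
In the setting of Theorem~\ref{th:uniform}, the map $\xi\mapsto\psi(\mu)\in C_0^j(X)$ is infinitely Fr\'echet differentiable for every $j$. For all $j,N\ge0$ there is $s=s(j,N)$ such that, in the norm of $N$-linear maps,
\begin{equation}\label{eq:lip}
\|\partial_\xi^N\psi(\mu)\|_j\le C,\qquad\|\partial_\xi^N\psi(\mu)-\partial_\xi^N\psi(\tilde\mu)\|_j\le C|\mu-\tilde\mu|_s\qquad(\mu,\tilde\mu\in\cP_*).
\end{equation}
The constant depends only on $j$, $N$, $K_*$, and an upper bound for $|\mu|_s$ and $|\tilde\mu|_s$.
\end{theorem}

\begin{proof}
For every $j$, the map $E$ is smooth from $\R\times\cU\times C_0^{j+1}(Z)\times C_0^j(L^\infty)\times C_0^{j+2}(X)$ to $C_0^j(Y)$, and its derivatives are bounded on bounded sets.

\smallskip\noindent\textbf{Candidates for the derivatives.} Let $\psi_i$ stand for an $i$-linear map from $\R\times\cH$ to $C_0^\infty(X)$. Define $E_N(\mu,\psi_0,\dots,\psi_N)$ by formal differentiation: $E_0=E$ and
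\[
E_{N+1}[\,\cdot\,,\zeta]=\partial_\xi E_N[\zeta]+\sum_{i=0}^N\partial_{\psi_i}E_N\big[\psi_{i+1}[\,\cdot\,,\zeta]\big].
\]
For $N\ge1$ we have $E_N=L\psi_N-Q_N$, where $Q_N$ is a finite sum of derivatives of $E$ at $(\mu,\psi_0)$, applied to $\psi_1,\dots,\psi_{N-1}$ and to the directions. Set $\psi_0=\psi(\mu)$ and $\psi_N=L^{-1}Q_N$, using Proposition~\ref{pr:apriori}(c). Then $E_N=0$ for all $N$, and by induction $\psi_N$ satisfies the first bound in \eqref{eq:lip} for all $j$. The second bound is Proposition~\ref{pr:apriori}(b) for $N=0$. For $N\ge1$ it follows by induction from
\[
L(\psi_N-\tilde\psi_N)=Q_N-\tilde Q_N-(L-\tilde L)\tilde\psi_N ,
\]
where tildes denote evaluation at $\tilde\mu$.

\smallskip\noindent\textbf{Remainders.} Let $\tilde\mu$ differ from $\mu$ only by $\zeta=\tilde\xi-\xi$, and put $\varrho_i=\tilde\psi_i-\psi_i-\psi_{i+1}[\,\cdot\,,\zeta]$. We expand $E_N(\tilde\mu,\tilde\psi_0,\dots,\tilde\psi_N)=0$ to first order at $(\mu,\psi_0,\dots,\psi_N)$. By the Lipschitz bounds just proved, the error is $O(|\zeta|^2)$. Subtracting $E_{N+1}[\,\cdot\,,\zeta]=0$ leaves
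\[
L\varrho_N+\sum_{i<N}\partial_{\psi_i}E_N[\varrho_i]=O(|\zeta|^2)\qquad\text{in every norm }\|\cdot\|_{j,Y}.
\]
Induction on $N$ and Proposition~\ref{pr:apriori}(c) give $\|\varrho_N\|_j=O(|\zeta|^2)$ for all $j$. Thus $\psi_{N+1}$ is the Fr\'echet derivative of $\psi_N$.
\end{proof}

\subsection{The role of the one-sided condition}
If $\sqrt b$ is replaced in \eqref{eq:P} by $b^\gamma$ with $\gamma<1/3$, then \eqref{eq:lip} fails for the Kuznetsov equation, already for $N=0$ and arbitrarily small data. The reason is that a small outflow amplifies whispering-gallery modes.

\begin{proposition}\label{pr:counter}
Let $\Omega$ be the unit disc, $c=\sigma=1$, and $0<\gamma<1/3$. There are sequences $\mu_m=(b_m,0,g_m,f_m)$ and $\tilde\mu_m=(b_m,0,g_m,\tilde f_m)$, with $0\le g_m\le b_m^\gamma$, that have regular solutions $\psi_m,\tilde\psi_m$ with the following properties. The parameters and the solutions tend to zero in all norms $|\cdot|_s$ and $\|\cdot\|_s$, but
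\[
\frac{\|\psi_m(T)-\tilde\psi_m(T)\|}{|\mu_m-\tilde\mu_m|_s}\to\infty\qquad\text{for every }s .
\]
\end{proposition}

\begin{proof}
We may assume $\gamma>1/6$. Set $b=m^{-2}$ and $\varepsilon=b^\gamma$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $0$ for $t\le0$ and to $1$ for $t\ge T/4$. The function $\psi_m=\frac12\varepsilon\zeta(t)|x|^2$ solves \eqref{eq:model} with $g_m=\varepsilon\zeta$ and a source $f_m$ that is $O(\varepsilon)$ in every norm. For $t\ge T/4$, the linearization at $\psi_m$ annihilates $e^{\lambda t}U$ if
\begin{equation}\label{eq:pencil}
\lambda^2U+(1+b\lambda)A_0U=2\varepsilon\lambda\,x\cdot\nabla U .
\end{equation}

\smallskip\noindent\textbf{A growing mode.} We restrict to functions with angular dependence $e^{im\phi}$ and set
\[
\hat A=m^{-4/3}(A_0-m^2),\qquad\hat D=m^{-2/3}x\cdot\nabla ,
\]
where $A_0$ is regarded as the Neumann Laplacian in $L^2(\Omega)$. The angular part of $\|\nabla U\|^2$ is at least $m^2\|U\|^2$, so $\|\hat DU\|\le\|\hat A^{1/2}U\|$. The eigenvalues of $A_0$ are simple and equal $\omega_i^2$, where $\omega_i$ are the positive zeros of the derivative of the Bessel function $\mathrm J_m$. By \cite[\S10.21(vii)]{DLMF}, $\omega_i=m+a_im^{1/3}+O(m^{-1/3})$ for $i=1,2$, with $0<a_1<a_2$. The first two eigenvalues of $\hat A$ therefore tend to $2a_1$ and $2a_2$.

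Let $U_1$ be the first eigenfunction, with $\|U_1\|=1$. Lommel's formula
\[
\int_0^1s\,\mathrm J_m(\omega_1s)^2\dd s=\tfrac12(1-m^2/\omega_1^2)\,\mathrm J_m(\omega_1)^2
\]
gives $\|U_1\|_{L^2(\Gamma)}^2=2/(1-m^2/\omega_1^2)$. By the divergence theorem,
\begin{equation}\label{eq:mass}
2\Re(\hat DU_1,U_1)=m^{-2/3}\big(\|U_1\|^2_{L^2(\Gamma)}-2\big)\to1/a_1 .
\end{equation}
On the circle $|z-2a_1|=a_2-a_1$, the operators $(\hat A-z)^{-1}$, $\hat A(\hat A-z)^{-1}$, and $\hat D(\hat A-z)^{-1}$ are bounded uniformly for large $m$. Expand the Riesz projection of $\hat A-\eta\hat D$ in a Neumann series. For small $|\eta|$, uniformly in $m$, we obtain a holomorphic eigenvalue $z_m(\eta)=z_m(0)+O(\eta)$ and an eigenfunction $U=U_1+O(\eta)$ in the graph norm of $\hat A$. This $U$ solves \eqref{eq:pencil} provided that
\[
\eta=\frac{2\varepsilon\lambda m^{-2/3}}{1+b\lambda},\qquad z_m(\eta)=-m^{-4/3}\Big(m^2+\frac{\lambda^2}{1+b\lambda}\Big).
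\]
Put $\lambda=i(m+wm^{1/3})$ with complex $w$, $|w-a_1|\le1$. Then $\eta=O(\varepsilon m^{1/3})\to0$, and the two sides of the second equation tend uniformly to $2a_1$ and $2w$. Rouch\'e's theorem gives a solution for large $m$. Testing \eqref{eq:pencil} with $\bar U/\lambda$ and taking real parts yields
\[
\big(\|U\|^2+|\lambda|^{-2}\|\nabla U\|^2\big)\Re\lambda=2\varepsilon m^{2/3}\Re(\hat DU,U)-b\|\nabla U\|^2 .
\]
Since $\|\nabla U\|^2=m^2(1+o(1))$, it follows from \eqref{eq:mass} that $\Re\lambda\sim m^{2/3-2\gamma}/(2a_1)$.

\smallskip\noindent\textbf{The perturbed solution.} Let $u=\chi(t)\Re(e^{\lambda(t-T)}U)$, where $\chi$ is smooth, $\chi=0$ for $t\le T/4$, and $\chi=1$ for $t\ge T/2$. Then $\partial_nu=0$ and $\|u(T)\|^2\to1/2$. By elliptic regularity, $\|U\|_{C^2(\overline\Omega)}$ grows at most polynomially in $m$. As $Lu$ vanishes for $t\ge T/2$,
\[
\|Lu\|_{s,L^\infty}\le C_sm^{C_s}e^{-T\Re\lambda/2}\to0\qquad\text{for every }s .
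\]
The function $\tilde\psi_m=\psi_m+\tau_mu$ solves \eqref{eq:model} with the same $g_m$ and with
\[
\tilde f_m=f_m+\tau_mLu-\tau_m^2\partial_t(k\dot u^2+|\nabla u|^2).
\]
It remains to let $\tau_m>0$ tend to zero sufficiently fast.
\end{proof}

\section{Analysis of the adjoint problem}\label{sec:adj}
From now on the reference deformation is $h=0$, and $J$ is one of the objectives \eqref{eq:obj}. Each of them is a continuous quadratic polynomial on $H^1(0,T;L^2(\Omega))$. We treat two situations together.
\begin{itemize}
\item[(A)] $b>0$, and $\psi\in\cX$ is a non-degenerate solution as in Theorem~\ref{th:analytic}. If $J=J_{\rm p}$, we assume $f_D\in H^1(t_0,t_1;L^2(D_S))$, as is also done in \cite{MN}.
\item[(B)] Assumption~\ref{as} holds, $\mu\in\cP$, and $\psi$ is a regular solution.
\end{itemize}

In situation (B), the adjoint may be rough in time, but it will only be paired with smooth functions. Extend the elements of $L^2(0,T;\cB)$ by zero for $t>T$ and regard them as distributions on $(0,\infty)$. Let
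\[
\cM(\cB)=\begin{cases}L^2(0,T;\cB)&\text{in (A)},\\ \{(-\partial_t)^Nv:\ N\ge0,\ v\in L^2(0,T;\cB)\}&\text{in (B)}.\end{cases}
\]
For $p=(-\partial_t)^Nv$ and $F$ of class $C_0^\infty$, the integral $\int_0^TFp\dd t$ means $\int_0^TF^{(N)}v\dd t$. In (A), the conditions $p,\dot p\in\cM(V)$ say that $p\in H^1(0,T;V)$ and $p(T)=0$. We also need the space
\[
\cN=\{u\in W:\ \Delta u\in L^r(\Omega),\ \partial_nu\in L^\rho(\Gamma)\},
\]
where $\partial_nu$ is defined by $A_0u=-\Delta u+\tr^*\partial_nu$. By \eqref{eq:ell}, we have $\psi\in C_0^1(\cN)$ in (A) and $\psi\in C_0^\infty(\cN)$ in (B), with $\partial_n\psi=g$.

\begin{proposition}\label{pr:adj}
There is a unique $p$ with $p,\dot p\in\cM(V)$ such that
\begin{equation}\label{eq:adj}
\int_0^T\langle Lu,p\rangle\dd t=J'(\psi)u
\end{equation}
for all $u\in\cX$ in \textup{(A)}, and for all $u\in C_0^\infty(X)$ in \textup{(B)}. Moreover, $p\in\cM(\cN)$ and, in the sense of distributions on $(0,\infty)$,
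\begin{equation}\label{eq:adjbc}
c^2\partial_np-b\,\partial_n\dot p+2\sigma g\dot p=0\qquad\text{on }\Gamma .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Existence and uniqueness.} In (A), let $F=\int_0^tLu$ and $U=\int_0^tu$. Testing $a\dot u-B\cdot\nabla u+bA_0u+c^2A_0U=F$ with $u$ gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\Big(\int_\Omega au^2+c^2\|\nabla U\|^2\Big)+b\|\nabla u\|^2\le\|\dot a\|_{L^r}\|u\|^2_{L^{2r'}}+\|B\|_{L^q}\|\nabla u\|\|u\|_{L^{2r'}}+\langle F,u\rangle .
\]
Since $2r'<6$, the lemmas of Ehrling and Gronwall yield
\[
\|u\|_{C([0,T];L^2)}+\|u\|_{L^2(0,T;V)}\lesssim\|F\|_{L^2(0,T;V^*)}.
\]
The left-hand side controls $J'(\psi)u$; for $J_{\rm p}$ this follows by an integration by parts in time. By the Hahn--Banach theorem, $J'(\psi)u=\int_0^T\langle F,v\rangle\dd t$ for some $v\in L^2(0,T;V)$. We take $p=\int_t^Tv$.

In (B), estimate \eqref{eq:en1} with $j=0$ gives $|J'(\psi)u|\lesssim\|\partial_t^4Lu\|_{L^2(0,T;V^*)}$, and the same argument produces $p=\partial_t^4v$. In both situations the range of $L$ contains $C_0^\infty(L^\infty(\Omega))$, so $p$ is unique.

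\smallskip\noindent\textbf{Spatial regularity.} Let $\langle B^*p,\phi\rangle=\int_\Omega pB\cdot\nabla\phi$. Taking $u=\zeta(t)\phi(x)$ in \eqref{eq:adj}, with $\zeta\in C_c^\infty(0,\infty)$ and $\phi\in C^\infty(\overline\Omega)$, we find
\begin{equation}\label{eq:adjell}
(c^2-b\partial_t)A_0p=J'(\psi)-\partial_t(a\dot p+B^*p)+\dot B^*p .
\end{equation}
Here $J'(\psi)=\ell_0+\partial_t\ell_1$ with $\ell_0,\ell_1\in L^2(0,T;L^2(\Omega))$. In both situations, the backward inverse $(c^2-b\partial_t)^{-1}$ and the operator $(c^2-b\partial_t)^{-1}\partial_t$ preserve $\cM(\cB)$.

Fix $0<\epsilon<\frac13-\frac1q$. Suppose that $p\in\cM(W^{1,s})$ with $2\le s<q$, and put $1/s_+=\max\{1/q,1/s-\epsilon\}$. Multiplication maps $W^{1,s}\times L^q$ to $L^{s_+}$, so $pB,p\dot B\in\cM(L^{s_+})$. Then \eqref{eq:adjell} and (E1) give $p\in\cM(W^{1,s_+})$. After finitely many steps, $p\in\cM(W)$. Green's formula now shows that
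\[
B^*p=2\sigma\big(\tr^*(gp)-p\Delta\psi-\nabla\psi\cdot\nabla p\big),
\]
and similarly for $\dot B^*p$ with $\dot g,\dot\psi$ in place of $g,\psi$. The volume terms belong to $\cM(L^r(\Omega))$ and the boundary terms to $\cM(L^\rho(\Gamma))$. Thus $p\in\cM(\cN)$, and the boundary part of \eqref{eq:adjell} is \eqref{eq:adjbc}.
\end{proof}

\section{Shape derivatives}\label{sec:der}
Define $\cJ(b,h)=J(\psi(b,h,g,f))$. If $h$ vanishes on $D_S$, this is the value of the objective on $\Omega_h$. That restriction excludes no nearby shapes, since cutting off a small $h$ away from $\Gamma$ does not change $\Omega_h$. We write $\mathrm dJ(\Omega)h=\partial_h\cJ(b,0)[h]$.

With $y=c^2\psi+b\dot\psi$, $G=c^2g+b\dot g$, and $v\odot w=v\otimes w+w\otimes v$, set
\begin{align*}
\mathsf e&=\int_0^T\Big(-(\dot\psi-k\dot\psi^2)\dot p+\nabla y\cdot\nabla p-2\sigma p\,\nabla\psi\cdot\nabla\dot\psi\Big)\dd t,\\
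S&=-\mathsf eI+\int_0^T\Big(\nabla y\odot\nabla p-2\sigma p\,\nabla\psi\odot\nabla\dot\psi\Big)\dd t .
\end{align*}
Boundary values of gradients are understood in the sense of (E3).

\begin{theorem}\label{th:main}
Let $J$ be any of the objectives \eqref{eq:obj}.
\begin{itemize}
\item[(i)] Let $\Omega$ be Lipschitz, $k,\sigma\in\R$, $b_*>0$, $g\in\cG$, and $f\in\cF$. Suppose that \eqref{eq:model} with $b=b_*$ has a non-degenerate solution in $\cX$, as it does for small data. Then $\cJ$ is real-analytic near $(b_*,0)$ in $\R\times W^{1,\infty}(\R^l;\R^l)$, and jointly so with respect to $(g,f)$.

\item[(ii)] Let Assumption~\ref{as} hold and $b_*\ge0$. Suppose that $(b_*,0,g,f)\in\cP$ has a regular solution, and let $K_*,\delta$ be as in Theorem~\ref{th:uniform}. Then $\cJ$ is of class $C^\infty$ on
\[
\big\{(b,h)\in[0,\infty)\times\cU:\ |b-b_*|+\|h\|_\cH<\delta,\ \ \sigma g\le R\sqrt b\,\big\}.
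\]
Each derivative is bounded there in terms of $K_*$ and finitely many norms of $g$ and $f$, independently of $b$. If $b_*=0$, then on this set
\begin{equation}\label{eq:rate}
\big|\big(\partial_h^N\cJ(b,h)-\partial_h^N\cJ(0,h)\big)[h_1,\dots,h_N]\big|\le C_N\,b\prod_{i=1}^N\|h_i\|_\cH\qquad\text{for all }N\ge0 .
\end{equation}

\item[(iii)] In situation \textup{(A)} with $h\in W^{1,\infty}$, and in situation \textup{(B)} with $h\in\cH$,
\begin{equation}\label{eq:vol}
\mathrm dJ(\Omega)h=\int_\Omega S:Dh+\int_0^T\!\!\int_\Omega fp\div h+\int_0^T\!\!\int_\Gamma Gp\div_\Gamma h .
\end{equation}
Suppose also that $f$ vanishes outside a compact set $\omega$ with $D_S\subset\omega\subset\Omega$, and that $h$ vanishes near $\omega$. Then $\mathsf e$ has a boundary value in $L^1(\Gamma)$, and
\begin{equation}\label{eq:bd}
\mathrm dJ(\Omega)h=-\int_\Gamma\mathsf e\,(h\cdot n)+\int_0^T\!\!\int_\Gamma G\,\big(\nabla p\cdot h+p\div_\Gamma h\big).
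\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
As $J$ is a continuous quadratic polynomial, (i) follows from Theorem~\ref{th:analytic} and (ii) from Theorem~\ref{th:smooth}. Estimate \eqref{eq:rate} is obtained by integrating the bound for $\partial_b\partial_h^N\cJ$ over $[0,b]$.

\smallskip\noindent\textbf{Volume expression.} The derivative $u=\partial_h\psi[h]$ satisfies $Lu=-\partial_hE[h]$ and is an admissible test function in \eqref{eq:adj}. Hence $\mathrm dJ(\Omega)h=-\int_0^T\langle\partial_hE[h],p\rangle\dd t$, where
\begin{align*}
\langle\partial_hE[h],\phi\rangle={}&\int_\Omega\Big(m'\big(\partial_t(\dot\psi-k\dot\psi^2)-f\big)\phi-2\sigma\phi\,M'\nabla\psi\cdot\nabla\dot\psi+M'\nabla y\cdot\nabla\phi\Big)\\
&-\int_\Gamma w'G\phi .
\end{align*}
Inserting \eqref{eq:coef} and integrating the first term by parts in time gives \eqref{eq:vol}.

\smallskip\noindent\textbf{The tensor is divergence free.} Let $h\in C_c^\infty(\Omega\setminus\omega;\R^l)$. For small $d$, the map $\mathrm{id}+dh$ is a diffeomorphism of $\Omega$ that fixes $\omega$ and a neighborhood of $\Gamma$. By uniqueness, the state for $(b,dh,g,f)$ is $\psi\circ(\mathrm{id}+dh)$, which agrees with $\psi$ on $D_S$. So $\mathrm dJ(\Omega)h=0$, and \eqref{eq:vol} gives
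\begin{equation}\label{eq:divfree}
\int_\Omega S:Dh=0 .
\end{equation}
Since $S\in L^1(\Omega)$, mollification extends this to all Lipschitz $h$ with compact support in $\Omega\setminus\omega$.

\smallskip\noindent\textbf{Boundary expression.} By \eqref{eq:divfree} and a partition of unity, we may assume that $h$ is supported in a chart, disjoint from $\omega$, in which $\Omega=\{x_l>\varphi(x')\}$. Consider the graphs $x_l=\varphi(x')+\epsilon$ as $\epsilon\downarrow0$. By (E3), the restrictions of the gradient of a function in $\cN$ converge in $L^2$, with a uniform bound. The same is true for the restrictions of a function in $V$, while those of a function in $W$ converge uniformly. By Proposition~\ref{pr:adj} and dominated convergence in $t$, the restrictions of $\mathsf e$ and $S$ converge in $L^1$. In (B), we first move all time derivatives onto the smooth factors.

Apply \eqref{eq:divfree} to $\eta_\epsilon h$, where $\eta_\epsilon=\min\{1,(\epsilon^{-1}(x_l-\varphi(x'))-1)_+\}$. The gradient of $\eta_\epsilon$ equals $\epsilon^{-1}(-\nabla\varphi,1)$ on the layer $\epsilon<x_l-\varphi<2\epsilon$ and vanishes elsewhere. In the limit,
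\[
\int_\Omega S:Dh=\int_\Gamma Sn\cdot h .
\]
Since $\partial_n\psi=g$, we have on $\Gamma$
\[
Sn=-\mathsf e\,n+\int_0^TG\nabla p\dd t+\int_0^T\big(\partial_np\,\Lambda_b\nabla\psi-2\sigma p\,\partial_t(g\nabla\psi)\big)\dd t .
\]
Condition \eqref{eq:adjbc} says that $\int_0^T(\partial_np\,\Lambda_b\zeta-2\sigma p\,\partial_t(g\zeta))\dd t=0$ for all $\zeta\in C_c^\infty(0,\infty)$. By density of tensor products, this remains true in $L^1(\Gamma)$ for $\zeta\in C_0^1(L^2(\Gamma))$ in (A), and for $\zeta\in C_0^\infty(L^2(\Gamma))$ in (B). The components of $\nabla\psi|_\Gamma$ are such functions. The last integral in the formula for $Sn$ therefore vanishes, and \eqref{eq:bd} follows from \eqref{eq:vol}.
\end{proof}

\begin{remark}\label{rem:MN}
By Remark~\ref{rem:data}, situation (A) includes sufficiently small data of the class used in \cite{MN}. The formula given there refers to an excitation defined in a neighborhood of $\Gamma$. Suppose that $d\mapsto g\circ(\mathrm{id}+dh)|_\Gamma\in\cG$ is differentiable at $0$ with derivative $\nabla g\cdot h$. By (i) and the chain rule, the term $\int_0^T\int_\Gamma p\,\nabla G\cdot h$ is then added to \eqref{eq:bd}. If $\Gamma$ is of class $C^{1,1}$, with $\kappa=\div_\Gamma n$, and $G$ is $C^1$ in space, the tangential Green formula turns the sum into
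\[
\int_\Gamma\Big(\int_0^T\big(\partial_n(Gp)+\kappa Gp\big)\dd t-\mathsf e\Big)(h\cdot n).
\]
Up to one integration by parts in time, this is the expression in \cite{MN}.
\end{remark}

\begin{remark}
At $b=0$, smoothness cannot be improved to analyticity. Take $k=\sigma=0$, $f=0$, $c=T=1$, and $\Omega=(0,3)\times(0,1)$. Let $\zeta$ be smooth, zero for $t\le0$, and positive for $t>0$. Let $g=\dot\zeta$ on the left side and $g=0$ on the other sides. If the left side is moved to $x_1=d$, the solution is $\zeta(t-x_1+d)$. For $D_S=(1,2)\times(\frac13,\frac23)$ and zero target, $J_T$ vanishes for small $d\le0$ and is positive for small $d>0$.
\end{remark}

\section*{Conclusion and outlook}
For positive sound diffusivity, the objectives \eqref{eq:obj} are analytic functions of a Lipschitz shape near any non-degenerate solution. For excitations that are smooth in time, damping is not needed for shape differentiability: under Assumption~\ref{as} and \eqref{eq:P}, derivatives of all orders exist at $b=0$ and approximate the damped ones to order $b$. This supports the use of Newton-type methods, and of inviscid models, in the design of weakly damped devices.

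For the Westervelt equation, the uniform theory places no sign condition on $g$. For the Kuznetsov equation it requires $\sigma g\lesssim\sqrt b$, and so it does not cover a fixed sign-changing excitation in the limit $b\to0$. Proposition~\ref{pr:counter} rules out the stability estimate \eqref{eq:lip} under the condition $\sigma g\lesssim b^\gamma$ with $\gamma<1/3$. We have not settled the range $1/3\le\gamma<1/2$, nor whether an objective supported away from the boundary detects this instability.

\appendix
\section{Elliptic regularity for the Neumann problem}\label{app}
We state here the published elliptic results used above.

\smallskip\noindent\textbf{(E1)} If $\Omega\subset\R^l$, $l\in\{2,3\}$, is a bounded Lipschitz domain, there is $q_0>3$ such that $A_0+1:W^{1,s}(\Omega)\to(W^{1,s'}(\Omega))^*$ is an isomorphism for $2\le s\le q_0$. See \cite{FMM,Za} for $l=3$ and \cite{Ge} for both dimensions. These papers treat $A_0$ modulo constants, and the stated form follows by the Fredholm alternative.

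\smallskip\noindent\textbf{(E2)} Let $\Omega$ be of class $C^{1,\alpha}$, $0<\alpha<\frac12$, and let $M_h\in C^\alpha(\overline\Omega)$ be uniformly positive definite. Let $Y$ be the space of functionals
\[
\phi\mapsto\int_\Omega(F_0\phi+F_1\cdot\nabla\phi)+\int_\Gamma F_2\phi,\qquad F_0\in L^6(\Omega),\quad F_1\in C^\alpha(\overline\Omega)^l,\quad F_2\in C^\alpha(\Gamma),
\]
with the quotient norm. Then $A_h+1$ is an isomorphism from $C^{1,\alpha}(\overline\Omega)$ to $Y$, and from $W^{1,s}(\Omega)$ to $(W^{1,s'}(\Omega))^*$ for $2\le s<\infty$. This is the Schauder and $L^s$ theory of the conormal problem; see \cite[Ch.~5]{Li} and \cite[Ch.~3]{Tr}.

\smallskip\noindent\textbf{(E3)} Let $\Omega$ be Lipschitz, and let $u\in V$ be harmonic with $\partial_nu\in L^2(\Gamma)$. The nontangential maximal function of $\nabla u$ is bounded in $L^2(\Gamma)$ by $C\|\partial_nu\|_{L^2(\Gamma)}$. Moreover, $\nabla u$ has a nontangential limit almost everywhere, with normal component $\partial_nu$; see \cite{JK,Ve}.

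We use the following consequence. Any $u\in\cN$ is the sum of a Newtonian potential in $W^{2,r}_{\rm loc}(\R^l)$ and such a harmonic function, because functions in $W^{1,r}$ with $r>3/2$ have traces in $L^2(\Gamma)$. In each chart, the restrictions of $\nabla u$ to the graphs $x_l=\varphi(x')+\epsilon$ are therefore bounded in $L^2$ by $C\|u\|_\cN$ and converge in $L^2$ as $\epsilon\downarrow0$. The limit does not depend on the chart, and its normal component is $\partial_nu$.

\end{document}
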